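# THE LIMIT LAW OF PROJECTED PSEUDO-MIRROR DESCENT IN REPRODUCING KERNEL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online estimation of a Poisson intensity $f^\star$ by pseudo-mirror descent in a reproducing kernel Hilbert space (RKHS), with a constant step-size $\eta$ and sparse projections. Known guarantees place the iterates in a neighborhood of $f^\star$. We ask how they are distributed there, and whether compression disturbs that distribution. When the pseudo-gradient weight is rounded by a coin flip, the answer is explicit for every $\eta>0$. As the horizon grows and the compression budget shrinks, at arbitrary relative rates, the iterates sample the field $f^\star\exp(\eta/2+\sqrt\eta\,G)$, where $G$ is the Gaussian process whose covariance is the kernel. The target need only be continuous and positive. The only obstruction is that the overall scale can fail to equilibrate, and it occurs exactly when the RKHS contains the constants. For the Gaussian kernel and smooth targets, the last of $T$ iterates converges in law uniformly in space, and gives asymptotically exact confidence bands with $O(\log^dT)$ dictionary elements.

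## 1. INTRODUCTION

Intensity estimation for point processes requires fitting a positive function to streaming data. Pseudo-mirror descent [3] does so by exponentiating a kernel expansion. Chakraborty, Rajawat and Koppel [1, 2] control the size of that expansion by kernel orthogonal matching pursuit (KOMP) [4]. Under strong convexity or Polyak–Łojasiewicz conditions, they prove convergence to a neighborhood whose radius depends on the step-size and the compression budget. The output of such a method is therefore a random positive function. We ask which one.

For vector-valued iterates, the laws of constant step-size methods are well studied. They are approximately Gaussian for small steps [5], with a bias that averaging generally does not remove [6]. Recent work quantifies the Gaussian approximation [7], makes it sharp [8], and treats flat minima [9]. These results are finite-dimensional and identify the law only as $\eta\to0$. For kernel models, Babichev and Bach [10] study averages under a stationary law without identifying it.

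A second line of work modifies the update so that an invariant law can be written down. Brinkhuis and Maris [11] use observations as Metropolis proposals to track a parameter; see also [12]. We borrow this device, and the resulting detailed balance identity is elementary. In an RKHS, however, the identity does not give convergence. Every iterate has a law singular to the invariant one, there is no strong convexity, and compression destroys reversibility.

Our contribution is a convergence theory that overcomes these three obstacles (Sec. 4). It has two ingredients. The first is a non-asymptotic inequality showing that compressed iterates nearly satisfy detailed balance, however long the run. It adapts the free-energy method [13] and path reversal [14]. The second is a rigidity theorem for the Cameron–Martin formula. The obstruction there is the periodic ambiguity familiar from the lognormal moment problem [15], and we control it with a lattice estimate of the kind used in [16]. Related ergodicity questions for Gaussian translations appear in [17]. To our knowledge, the limit law of an infinite-dimensional, non-quadratic kernel method at a fixed step-size has not been identified before, with or without compression. Sec. 5 gives statistical consequences, and all proofs are in the appendices.

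## 2. PROBLEM FORMULATION

Let $\mathcal X=[0,1]^d$. Events arrive as a Poisson process with intensity $f^\star(x)$ per unit time. The expected negative log-likelihood is
$$R(f)=\int_{\mathcal X}(f-f^\star\log f)\,dx .$$
Let $\kappa$ be a positive definite kernel with RKHS $\mathcal H$ and norm $\|\cdot\|$, and write $\kappa_x=\kappa(x,\cdot)$. The kernel-embedding pseudo-gradient [2, 3] is
$$\int_{\mathcal X}\Big(1-\frac{f^\star(x)}{f(x)}\Big)\kappa_x\,dx. \tag{1}$$

Its first term requires quadrature. As in [18], we use random nodes: we merge the data with an independent Poisson stream of constant intensity $c>0$. Label data by $y=+1$ and nodes by $y=-1$. The merged samples $(x_t,y_t)_{t\ge0}$ are i.i.d. with densities
$$p_+=f^\star/Z,\qquad p_-=c/Z,\qquad Z=c+\textstyle\int f^\star .$$

Put $z^\star=\log(f^\star/c)$. Let $G$ be the centered Gaussian process with covariance $\kappa$, and define
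$$\gamma=\text{the law of }z^\star+\sqrt\eta\,G .$$

## 3. ALGORITHM FORMULATION

**Rounded Pseudo-Gradient.** We use the KL mirror map and normalize the dual variable so that $f_t=c\exp(z_t+\eta/2)$. Start from any $z_0\in C(\mathcal X)$. At step $t$, draw a coin $\beta_t\in\{0,1\}$ and set
$$\tilde z_{t+1}=z_t+\eta y_t\beta_t\kappa_{x_t},\qquad \mathbb P(\beta_t=1)=\min\{1,e^{-y_tz_t(x_t)-\eta/2}\}. \tag{2}$$
This is the update of [1, Eqs. (8)–(9)] with scalar weight $g_t'=-y_t\beta_t$.

Suppose $f_t\ge ce^\eta$. Then nodes are always accepted, and data are accepted with probability $c/f_t(x_t)$. The conditional mean of $g_t'\kappa_{x_t}$ is therefore exactly $c/Z$ times (1). Below that level the weights are clipped. All our results concern this rounded update.

**Projection.** If $\beta_t=0$, nothing changes. Otherwise a fixed measurable rule compresses the kernel expansion $\tilde z_{t+1}-z_0$. We require only that
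$$\|z_{t+1}-\tilde z_{t+1}\|\le\epsilon,\qquad \|z_{t+1}-z_0\|\le\|\tilde z_{t+1}-z_0\|. \tag{3}$$
KOMP satisfies (3) because it returns an orthogonal projection. So does the *newest-atom rule* [19]. That rule projects $\kappa_{x_t}$ onto the span of the current dictionary if its distance from the span is at most $\epsilon/\eta$, and appends it otherwise.

**Remark 1.** For $\epsilon=0$, the law $\gamma$ is reversible for (2) (Appendix A). But $z_t$ always lies in $z_0+\mathcal H$, which is $\gamma$-null, so convergence in total variation is impossible. Moreover, if $\mathcal X$ were a single point, $z_t$ would stay on a lattice and would not become Gaussian in any sense.

## 4. CONVERGENCE AND COMPLEXITY ANALYSIS

The step-size $\eta>0$ is arbitrary and fixed. We assume the following throughout.

**A1.** The intensity $f^\star$ is continuous and strictly positive.

**A2.** The kernel is continuous, $\kappa(x,x)=1$, $\mathcal H$ is dense in $C(\mathcal X)$, and $G$ has continuous paths.

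Gaussian and Matérn kernels satisfy A2. Its last condition just says that $\gamma$ is a law on $C(\mathcal X)$. We do not assume $z^\star\in\mathcal H$.

If $1\notin\mathcal H$, let $Jz=z$. If $1\in\mathcal H$, let $Jz(x,x')=z(x)-z(x')$, which forgets additive constants. Let $\mathcal W$ be the Wasserstein-1 distance with cost $\|J(z-z')\|_{L^1}$, and let $\nu_t$ be the law of $z_t$.

**Theorem 1.** *Under A1–A2, as $T\to\infty$ and $\epsilon\to0$ at arbitrary relative rates,*
$$\frac1T\sum_{t<T}\mathcal W(\nu_t,\gamma)\to0,\qquad \mathbb E\,\mathcal W\Big(\frac1T\sum_{t<T}\delta_{z_t},\gamma\Big)\to0 .$$

The first limit describes the iterate at all but a vanishing fraction of times. The second describes a single trajectory. Relative to [1, Theorem 1], a bound on the radius is replaced by the law itself, with no curvature condition or step-size restriction. The accumulated budget $T\epsilon$ may diverge.

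The distinction built into $J$ cannot be removed.

**Corollary 2.** *For $\epsilon=0$, every invariant law of (2) on $C(\mathcal X)$ agrees with $\gamma$ modulo additive constants. The invariant law is unique if and only if $1\notin\mathcal H$.*

**Approximate Detailed Balance.** The tradeoff between horizon and budget is governed by the following estimate. Put
$$q_y(z,x)=p_y(x)\min\{1,e^{-yz(x)-\eta/2}\}.$$
For a function $F$ on $C(\mathcal X)$, let $\|F\|_{BL}$ be the larger of $\sup|F|$ and its Lipschitz constant. Define the *defect* of a law $\nu$ by
$$\Delta(\nu,x)=\sup_{\|F\|_{BL}\le1}\Big|\int\big[q_+(z,x)F(z+\eta\kappa_x)-q_-(z,x)F(z)\big]\nu(dz)\Big|,$$
and set $\Delta(\nu)=\int\Delta(\nu,x)\,dx\le1$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the Mercer eigenvalues of $\kappa$. Let $m(\tau)$ be the least $m\ge1$ with $\sum_{j>m}\lambda_j\le\tau^4$. Let $\nu_t^S$ be the conditional law of $z_t$ given the history up to time $S\lfloor t/S\rfloor$.

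**Proposition 3.** *Let $h\in z_0+\mathcal H$, $B=\|h-z_0\|$, $0<\tau\le\frac12$ and $1\le S\le T$. Then*
$$\frac1T\sum_{t<T}\mathbb E\Delta(\nu_t^S)^2+\frac{\mathbb E\|z_T-h\|^2}{T}\le C\Big[\frac{B^2}T+\epsilon(B+S)+\|h-z^\star\|_\infty+\tau+\frac{m(\tau)\log(S/\tau)}S\Big],$$
*where $C$ depends only on $\eta,c,f^\star$ and $\kappa$.*

**Remark 2.** The second inequality in (3) is essential. Let $\phi_j$ be the Mercer eigenfunctions and $\psi_j=\sqrt{\lambda_j}\phi_j$. Then $\|\psi_j\|=1$ and $\|\psi_j\|_\infty\to0$. Given $\epsilon>0$, choose $j$ with $\eta\|\psi_j\|_\infty<\epsilon/2$, and add $\epsilon\psi_j$ after every accepted step. This respects the budget. Yet $\int z_t\phi_j$ gains at least $\sqrt{\lambda_j}\,\epsilon/2$ each time, so $\|z_t\|_{L^1}\to\infty$.

**Last Iterate.** More regularity gives uniform convergence at a prescribed time. Let $\theta=1/(12(d+1)(d+5))$.

**A3.** The functions $f^\star$ and $z_0$ are Lipschitz, $\|\kappa_x-\kappa_{x'}\|\asymp|x-x'|$, and $m(1/T)\log T=O(T^\theta)$. There are $h_T\in z_0+\mathcal H$ with $\|h_T-z^\star\|_\infty=O(1/T)$ and $\|h_T-z_0\|^2=O(T^\theta)$.

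**Theorem 4.** *Assume A1–A3, and run $T$ steps with budget $\epsilon\le T^{-2}$. Then $Jz_T$ converges in law to $J(z^\star+\sqrt\eta\,G)$ in the uniform norm.*

**Parameterization Complexity.** For the kernel used in the experiments of [1], this small budget needs only a small dictionary.

**Corollary 5.** *Let $\kappa$ be Gaussian and $z_0=0$. Suppose $\log f^\star$ extends to an entire function of order at most two. With $\epsilon=T^{-2}$,*
$$f_T\ \Longrightarrow\ f^\star\exp(\eta/2+\sqrt\eta\,G)\quad\text{in }C(\mathcal X).$$
*Under the newest-atom rule, the model order never exceeds $O(\log^dT)$.*

The hypothesis covers polynomials, trigonometric polynomials and all elements of $\mathcal H$. The model order bound uses the determinant argument of [20].

## 5. CONSEQUENCES FOR INTENSITY ESTIMATION

**The Error Floor.** The limit in Corollary 5 is the intensity of a log-Gaussian Cox process [21]. The excess risk $R(f_T)-R(f^\star)$ converges in law, and the limit has mean
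$$(e^\eta-1-\eta/2)\int f^\star .$$
Balls of $\mathcal H$ are closed in $C(\mathcal X)$ and $\gamma$-null, so $\|z_T\|\to\infty$ in probability. Thus the dual iterates stabilize in the uniform norm while diverging in the RKHS norm.

**Confidence Bands.** In the setting of Corollary 5, let $q_\alpha$ be the $(1-\alpha)$-quantile of $\|G\|_\infty$. This variable has no atoms [22], so
$$\mathbb P\Big(\big|\log f_T(x)-\tfrac\eta2-\log f^\star(x)\big|\le\sqrt\eta\,q_\alpha\ \text{ for all }x\Big)\to1-\alpha .$$
The band uses one iterate, and its width depends only on $\eta$, $\kappa$ and $\alpha$.

**Averaging.** Let $\bar z_T=T^{-1}\sum_{t<T}z_t$. Theorem 1 and Jensen's inequality give
$$\mathbb E\|J(\bar z_T-z^\star)\|_{L^1}\to0 .$$
Averaging the dual iterates therefore removes the step-size floor for every continuous positive target, up to scale when $1\in\mathcal H$.

## 6. CONCLUSION

With a rounded pseudo-gradient, projected pseudo-mirror descent samples a log-Gaussian field whose covariance is proportional to its own kernel. Orthogonal compression with a small budget nearly preserves this law over arbitrarily long runs, and constants in the RKHS are the only obstruction to uniqueness. We have not proved rates for the convergence in law, or last-iterate convergence under A1–A2 alone. The law of the unrounded method also remains open.

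## APPENDIX A. PRELIMINARIES

Write $u=z-z^\star$ and $W_x(z)=e^{u(x)-\eta/2}$. Constants $C$ may change from line to line. Note that $\|\cdot\|_\infty\le\|\cdot\|$. Standard facts on Gaussian measures are from [23].

Define the *move* $\omega_t=(x_t,y_t)$ if $\beta_t=1$, and $\omega_t=0$ otherwise. The history $\mathcal F_t=\sigma(\omega_0,\dots,\omega_{t-1})$ determines $z_t$. A move $\omega=(x,y)$ has displacement $v(\omega)=\eta y\kappa_x$ and reversal $\bar\omega=(x,-y)$. Set $v(0)=0$ and $\bar0=0$.

Let $d\omega$ be Lebesgue measure on $\mathcal X\times\{\pm1\}$ plus a unit atom at $0$. Given $\mathcal F_t$, the move $\omega_t$ has density $q(z_t,\cdot)$, where $q(z,(x,y))=q_y(z,x)$. At each $x$, one of the two signs is accepted with probability at most $e^{-\eta/2}$. Hence
$$q(z,0)\ge r_0:=(1-e^{-\eta/2})\int\min(p_+,p_-)>0. \tag{4}$$
Also $\int|q(z,\omega)-q(z',\omega)|\,d\omega\le2\|z-z'\|_\infty$, and $\log q(\cdot,\omega)$ is $C$-Lipschitz uniformly in $\omega$.

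Since $\min(1,e^{-s})/\min(1,e^s)=e^{-s}$, for $\omega=(x,y)$ we have
$$\sigma(z,\omega):=\log\frac{q(z,\omega)}{q(z+v(\omega),\bar\omega)}=-yu(x)-\frac\eta2, \tag{5}$$
while $\sigma(z,0)=0$. Equivalently,
$$q_-(z,x)=W_x(z)\,q_+(z-\eta\kappa_x,x). \tag{6}$$
The Cameron–Martin formula states that $\int F(z+\eta\kappa_x)\,d\gamma=\int W_xF\,d\gamma$. Together with (6), it gives detailed balance for $\gamma$.

Let $h\in z_0+\mathcal H$ and $B=\|h-z_0\|$. An accepted step satisfies
$$\|\tilde z_{t+1}-h\|^2-\|z_t-h\|^2=2\eta y_t(z_t-h)(x_t)+\eta^2 .$$
Expanding squares around $z_0$ and using (3) gives
$$\|z_{t+1}-h\|^2\le\|\tilde z_{t+1}-h\|^2+2\epsilon B .$$
Comparing with (5) and summing, we obtain the pathwise bound
$$\sum_{t<T}\sigma(z_t,\omega_t)+\frac{\|z_T-h\|^2}{2\eta}\le\frac{B^2}{2\eta}+T\Big(\frac{\epsilon B}\eta+\|h-z^\star\|_\infty\Big). \tag{7}$$

## APPENDIX B. PROOF OF PROPOSITION 3

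Cut $[0,T)$ at the multiples of $S$. Fix a block $[t_0,t_1)$ of length $n\le S$. In Steps 1–3, all laws and expectations are conditional on $\mathcal F_{t_0}$.

**Step 1: the displacement carries little information.** Let $w=\sum_{t_0\le t<t_1}v(\omega_t)$. Its coordinates in the orthonormal basis $(\psi_j)$ of $\mathcal H$ are
$$w_j=\eta\sqrt{\lambda_j}\sum_ty_t\beta_t\phi_j(x_t).$$
The last sum equals a martingale of variance at most $Cn$, plus $\int A\phi_j$, where $A=\sum_t(q_+-q_-)(z_t,\cdot)$. Since $|A|\le Cn$, Bessel's inequality gives numbers $\alpha_j\ge0$ with
$$s_j:=\mathbb Ew_j^2\le C\lambda_j(n+n^2\alpha_j),\qquad\sum_j\alpha_j\le1 .$$

Take $G=\sum_j\xi_j\psi_j$, with standard normals $\xi_j$ independent of the moves. Let $N_w$ be the law of $z_{t_0}+w+\tau G$ for fixed $w$. Let $\Gamma$ be the law of $z_{t_0}+\tau G+\sum_j\sqrt{s_j}\,\xi_j'\psi_j$, with further independent standard normals $\xi_j'$. Computing coordinatewise,
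$$\mathbb E\,\mathrm{KL}(N_w\|\Gamma)\le\frac12\sum_j\log(1+s_j/\tau^2)\le C\big[m(\tau)\log(S/\tau)+n\tau\big]. \tag{8}$$
For $j\le m(\tau)$ we used $s_j\le\eta^2S^2$. For $j>m(\tau)$ we used $\log(1+a+b^2)\le a+b$ and Cauchy–Schwarz, which bound the tail by $C(n\tau^2+n\tau)$.

**Step 2: reversing the block.** Define
$$\hat z_t=z_{t_0}+\tau G+\sum_{t_0\le i<t}v(\omega_i).$$
Then $\hat z_{t+1}=\hat z_t+v(\omega_t)$. Since $\mathbb E\|G\|_\infty<\infty$,
$$\mathbb E\|\hat z_t-z_t\|_\infty\le C\tau+S\epsilon,\qquad t_0\le t\le t_1. \tag{9}$$

Let $\mathbb Q$ be the law of $(\hat z_{t_1},\omega_{t_1-1},\dots,\omega_{t_0})$. Construct a second law $\mathbb Q'$ backwards. Draw $\hat z_{t_1}\sim\Gamma$. Then, for $t=t_1-1,\dots,t_0$, draw $\bar\omega_t$ from $q(\hat z_{t+1},\cdot)$ and set $\hat z_t=\hat z_{t+1}+v(\bar\omega_t)$. Reversal preserves $d\omega$, so
$$\mathrm{KL}(\mathbb Q\|\mathbb Q')=\mathbb E\,\mathrm{KL}(N_w\|\Gamma)+\sum_t\mathbb E\log\frac{q(z_t,\omega_t)}{q(\hat z_{t+1},\bar\omega_t)} .$$
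Each logarithm is at most $\sigma(z_t,\omega_t)+C\|\hat z_t-z_t\|_\infty$.

Consider the $\mathbb Q$-conditional law of $\bar\omega_t$ given $\hat z_{t_1}$ and the later moves. Let $k_t$ be its expected KL divergence from $q(\hat z_{t+1},\cdot)$. The chain rule in backward order gives $\sum_tk_t\le\mathrm{KL}(\mathbb Q\|\mathbb Q')$. By (8) and (9),
$$\sum_tk_t\le\sum_t\mathbb E\sigma(z_t,\omega_t)+C\big[m(\tau)\log(S/\tau)+n(\tau+S\epsilon)\big]. \tag{10}$$

**Step 3: from entropy to defect.** Put $\delta_t=\sqrt{k_t}+\tau+S\epsilon$. Let $\Phi(z,\omega)$ be measurable with $\|\Phi(\cdot,\omega)\|_{BL}\le1$ for all $\omega$. Define
$$Q\Phi(z)=\int\Phi(z,\omega)q(z,\omega)\,d\omega,$$
so that $\|Q\Phi\|_{BL}\le3$. Pinsker's inequality gives
$$|\mathbb E\Phi(\hat z_{t+1},\bar\omega_t)-\mathbb EQ\Phi(\hat z_{t+1})|\le\sqrt{2k_t}.$$
Removing the hats by (9),
$$|\mathbb E\Phi(z_t+v(\omega_t),\bar\omega_t)-\mathbb EQ\Phi(z_{t+1})|\le C\delta_t. \tag{11}$$

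First take $\Phi(z,\omega)=\mathbf 1\{\omega=0\}F(z)/q(z,0)$. By (4), this yields
$$|\mathbb EF(z_t)-\mathbb EF(z_{t+1})|\le C\delta_t\|F\|_{BL}.$$
We may therefore replace $z_{t+1}$ by $z_t$ in (11).

Next take $\Phi(z,(x,-1))=F_x(z)$, and $\Phi=0$ on all other moves. This gives
$$\Big|\int\mathbb E\big[q_+(z_t,x)F_x(z_t+\eta\kappa_x)-q_-(z_t,x)F_x(z_t)\big]dx\Big|\le C\delta_t .$$
The integral defining $\Delta(\nu,x)$ is continuous in $x$, uniformly over $\|F\|_{BL}\le1$. So piecewise constant choices of $x\mapsto F_x$ approach the supremum, and $\Delta(\nu_t^S)\le C\delta_t$. As $\Delta\le1$, it follows that
$$\Delta(\nu_t^S)^2\le C(k_t+\tau+S\epsilon).$$

**Step 4: summation.** Take expectations in (10), sum over the at most $2T/S$ blocks, and apply (7). This bounds $\sum_t\mathbb Ek_t+\mathbb E\|z_T-h\|^2/(2\eta)$ by $CT$ times the bracket in the proposition. Step 3 completes the proof. ∎

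## APPENDIX C. RIGIDITY

**Lemma 6.** *Let $D=\{x_1,x_2,\dots\}$ be a dense set of distinct points of $\mathcal X$. Let $U$ be a real process on $D$ such that*
$$\mathbb EF(U+\eta\kappa_x)=\mathbb E\big[e^{U(x)-\eta/2}F(U)\big] \tag{12}$$
*for every $x\in D$ and every nonnegative measurable $F$ of finitely many coordinates. Then $JU$ has the law of $\sqrt\eta\,JG$ restricted to $D$.*

*Proof.* Let $K_n$ be the Gram matrix of $x_1,\dots,x_n$. It is invertible because $\mathcal H$ is dense. For $\mu\in\mathbb R^n$, put
$$\chi(\mu)=e^{-\eta\mu^\top K_n\mu/2}\;\mathbb E\exp\sum_i\mu_iU(x_i).$$
Padding $\mu$ with zeros does not change $\chi$.

Taking $F$ exponential in (12) shows that $\chi$ is $\mathbb Z^n$-periodic, with values in $(0,\infty]$. Hence $\chi=1$ on $\mathbb Z^n$, and convexity of the Laplace transform makes it finite everywhere. It extends to a periodic entire function satisfying
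$$|\chi(\mu+i\xi)|\le\chi(\mu)\,e^{\eta\xi^\top K_n\xi/2}.$$
For $g\in\mathbb Z^n$, let $c_g=\int_{[0,1]^n}\chi(\mu)e^{-2\pi ig\cdot\mu}d\mu$. Shifting the contour to $\xi=-2\pi K_n^{-1}g/\eta$ gives
$$|c_g|\le c_0\,\rho(g),\qquad\rho(g):=\exp(-2\pi^2g^\top K_n^{-1}g/\eta).$$

We claim that
$$\Theta_n:=\sum_{g\text{ nonconstant}}\rho(g)\to0 .$$
Since $\mathcal X$ is connected and $D$ is dense, there are connected graphs on $\{x_1,\dots,x_n\}$ whose longest edge tends to zero. Let $E\subset\mathbb R^n$ be the set of $w$ with $|w_i-w_j|<\frac12$ on every edge. Let $A=E\cap\{|w_1|<\frac12\}$. The translates $A+g$, $g\in\mathbb Z^n$, are disjoint. Those with $g$ nonconstant do not meet $E$.

Let $V=\frac{\sqrt\eta}{2\pi}(G(x_i))_{i\le n}$. Because $A=-A$, the Gaussian density formula gives $\mathbb P(V\in A+g)\ge\rho(g)\,\mathbb P(V\in A)$. Therefore
$$\Theta_n\le\frac{\mathbb P(V\notin E)}{\mathbb P(V\in A)} .$$
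The numerator tends to zero by continuity of $G$. The denominator then tends to $\mathbb P(|V_1|<\frac12)>0$. This proves the claim.

Next,
$$\int_0^1\chi(s,0,\dots,0)\,ds=\sum_{g:\,g_1=0}c_g\ge c_0(1-\Theta_n).$$
The left side does not depend on $n$, so $c_0$ stays bounded. If $\sum_i\mu_i=0$, the constant vectors $g$ contribute equally to the Fourier series of $\chi(\mu)$ and $\chi(0)$. Hence $|\chi(\mu)-1|\le2c_0\Theta_n\to0$. All differences of $U$ therefore have the asserted joint Gaussian law.

Finally, suppose $1\notin\mathcal H$. The number $\mathbf 1^\top K_n^{-1}\mathbf 1$ is the least squared norm of an element of $\mathcal H$ equal to $1$ at $x_1,\dots,x_n$. It tends to infinity, since otherwise a weak limit of these interpolants would be the constant $1$. Thus $\sum_{g\ne0}\rho(g)\to0$, and $\chi\equiv1$. ∎

**Lemma 7.** *For every law $\nu$, every $x$ and every $R\ge0$,*
$$\nu(|u(x)|\ge R)\le C\big(e^{-R}+\Delta(\nu,x)\big). \tag{13}$$
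*If $F$ vanishes whenever $u(x)\ge R$, then*
$$\Big|\int\big[F(z+\eta\kappa_x)-W_x(z)F(z)\big]d\nu\Big|\le Ce^R\|F\|_{BL}\,\Delta(\nu,x). \tag{14}$$

*Proof.* For (13) we may assume $R$ is large. Let $F$ be the ramp in $u(x)$ rising from $0$ at $R-1$ to $1$ at $R$. Then
$$q_-(z,x)F(z)\ge p_-(x)\mathbf 1\{u(x)\ge R\},\qquad q_+(z,x)F(z+\eta\kappa_x)\le Ce^{-R}.$$
This bounds the upper tail. The ramp falling from $1$ at $\eta-R$ to $0$ at $\eta-R+1$ bounds the lower tail in the same way.

For (14), test the defect against $F(z)/q_+(z-\eta\kappa_x,x)$. Its $BL$ norm is at most $Ce^R\|F\|_{BL}$. Now use (6). ∎

Let $\mathcal W_0$ be the Wasserstein distance with bounded cost $\int\min(1,|J(z-z')|)$. It metrizes convergence in law of $Jz$ for the topology of convergence in measure.

**Lemma 8.** *If $\Delta(\nu^{(n)})\to0$, then $\mathcal W_0(\nu^{(n)},\gamma)\to0$.*

*Proof.* Passing to a subsequence, we may assume $\Delta(\nu^{(n)},x)\to0$ for all $x$ in a set $\mathcal X_0$ of full measure. Let $D\subset\mathcal X_0$ be countable and dense. By (13), the laws of $u|_D$ are tight. By (14), each limit point satisfies (12) for compactly supported Lipschitz functions of finitely many coordinates, including the coordinate $x$. Such functions determine locally finite measures, so (12) holds in full. By Lemma 6, all finite-dimensional laws of $Ju$ at points of $\mathcal X_0$ converge to those of $\sqrt\eta\,JG$.

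Let $u^{[k]}(x)$ be the value of $u$ at the nearest of the first $k$ points of $D$. For fixed $k$, $Ju^{[k]}$ converges in law to $\sqrt\eta\,JG^{[k]}$. By bounded convergence,
$$\lim_n\mathbb E_{\nu^{(n)}}\int\min(1,|u-u^{[k]}|)=\mathbb E\int\min(1,\sqrt\eta\,|G-G^{[k]}|).$$
The right side tends to zero as $k\to\infty$. The triangle inequality for $\mathcal W_0$ finishes the proof. ∎

## APPENDIX D. PROOFS OF THEOREM 1 AND COROLLARY 2

All limits are taken as $T\to\infty$ and $\epsilon\to0$.

**Convergence in $\mathcal W_0$.** In Proposition 3, first choose $h$ uniformly close to $z^\star$, then $\tau$ small, and then $S$ large. This makes $\limsup T^{-1}\sum_t\mathbb E\Delta(\nu_t^S)^2$ arbitrarily small. By Lemma 8 and Markov's inequality, it also makes
$$\limsup\frac1T\sum_{t<T}\mathbb E\,\mathcal W_0(\nu_t^S,\gamma)$$
arbitrarily small. Both $\Delta$ and $\mathcal W_0(\cdot,\gamma)$ are convex. Hence the time averages of $\Delta(\nu_t)$ and $\mathcal W_0(\nu_t,\gamma)$ tend to zero.

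Let $F$ be bounded and Lipschitz for the cost of $\mathcal W_0$. The block sums of $F(z_t)-\int F\,d\nu_t^S$ are martingale differences. Their total, divided by $T$, has variance $O(S/T)$. So $T^{-1}\sum_tF(z_t)\to\int F\,d\gamma$ in mean. Applying this to a countable convergence-determining family gives the second limit of Theorem 1 with $\mathcal W_0$ in place of $\mathcal W$.

**Uniform integrability.** Put $F_x(z)=u(x)-\eta/2$. By (5),
$$\mathbb E\sigma(z_t,\omega_t)=\int\mathbb E\big[q_-(z_t,x)F_x(z_t)-q_+(z_t,x)F_x(z_t+\eta\kappa_x)\big]dx .$$
For large $R$, split $F_x$ into its truncation to $[-R,R]$ and a remainder. The truncation contributes at least $-R\Delta(\nu_t)$. Where $|u(x)|$ is large, the move toward zero is always accepted, and the other move has density at most $Ce^{-|u(x)|}$. Hence the remainder contributes, pointwise, at least
$$p_{\min}(|u(x)|-R-\eta)_+-Ce^{-R},\qquad p_{\min}=\min_{x,y}p_y(x).$$
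By (7) and the density of $\mathcal H$, $\limsup T^{-1}\sum_t\mathbb E\sigma(z_t,\omega_t)\le0$. Therefore
$$\limsup\frac1T\sum_{t<T}\mathbb E\int(|u_t|-R-\eta)_+\le Ce^{-R}. \tag{15}$$

For $R'\ge1$, truncation gives
$$\|J(z-z')\|_{L^1}\le4R'\int\min(1,|J(z-z')|)+2\int(|u|-R')_++2\int(|u'|-R')_+ .$$
Take $R'=R+\eta$, apply (15), and let $R\to\infty$. Both limits then hold for $\mathcal W$. ∎

**Proof of Corollary 2.** Let $\nu$ be invariant. Apply Theorem 1 at each $z_0$ to a bounded test function, and integrate over $z_0\sim\nu$. Bounded convergence shows that $Jz$ has the same law under $\nu$ and $\gamma$. This proves the first assertion, and uniqueness when $1\notin\mathcal H$.

If $1\in\mathcal H$, let $L$ be the measurable linear extension of $\langle\cdot,1\rangle$ to the paths of $G$. Under $\gamma$, $L(u)$ is a nondegenerate Gaussian variable. Since $L(\kappa_x)=1$, every move changes it by $0$ or $\pm\eta$. Reweighting $\gamma$ by $1+\cos(2\pi L(u)/\eta)$ and normalizing therefore gives a different reversible law. ∎

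## APPENDIX E. PROOF OF THEOREM 4

Constants may now depend on those in A3.

**Step 1: the defect at time $T$.** Proposition 3 with $S=T$, $\tau=1/T$ and $h=h_T$ gives
$$\sum_{t<T}\Delta(\nu_t)^2+\mathbb E\|z_T-z_0\|^2\le CT^\theta .$$
In particular, $\mathbb E\,\mathrm{Lip}(z_T)\le CT^{\theta/2}$. Also, some $t\in[T-T^{1/3},T)$ has $\Delta(\nu_t)\le CT^{\theta/2-1/6}$.

The dictionary and weights form a homogeneous Markov chain. By (4), its kernel has the form $r_0I+(1-r_0)P'$. Its law at time $s$ is thus a $\mathrm{Bin}(s,1-r_0)$ mixture of the laws produced by powers of $P'$. Consecutive binomial laws are $O(s^{-1/2})$ apart in total variation. Hence $\|\nu_T-\nu_t\|_{TV}\le CT^{-1/6}$, and
$$\Delta(\nu_T)\le CT^{\theta/2-1/6}.$$

The function $x\mapsto\Delta(\nu_T,x)$ is bounded and $CT^{\theta/2}$-Lipschitz. Integrating over a ball around its maximizer gives
$$\big(\sup_x\Delta(\nu_T,x)\big)^{d+1}\le CT^{(d+1)\theta/2-1/6}.$$
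By the choice of $\theta$, for large $T$,
$$\sup_x\Delta(\nu_T,x)\le\delta:=T^{-(2d+9)\theta}.$$

**Step 2: increments.** Work under $\nu_T$. Fix $x\ne x'$, and put
$$Y=u(x)-u(x'),\qquad a=\eta\|\kappa_x-\kappa_{x'}\|^2 .$$
Shifting $z$ by $\eta\kappa_x$ adds $a/2$ to $Y$. Shifting by $\eta\kappa_{x'}$ subtracts $a/2$.

Let $\varphi_r$ be the ramp rising from $0$ at $r$ to $1$ at $r+a$, and set $H(r)=\mathbb E\varphi_r(Y)$. Let $e^R=\delta^{-1/2}$, and let $\zeta$ be the ramp falling from $1$ at $R$ to $0$ at $R+1$. For $r\ge0$, put
$$F=\varphi_{r+a/2}(Y)\,\zeta(u(x)).$$
Then $\|F\|_{BL}\le C/a$. Where $F\neq0$, we have $u(x')\le u(x)<R+1$ and $W_{x'}\le e^{-r}W_x$. Moreover,
$$F(z+\eta\kappa_x)\le\varphi_r(Y),\qquad F(z+\eta\kappa_{x'})\ge\varphi_{r+a}(Y)-\mathbf 1\{u(x)>R-\eta\}.$$
Applying (14) at both points, and (13) at $x$, gives
$$H(r+a)\le e^{-r}H(r)+C\sqrt\delta/a .$$
Iteration yields $H(ka)\le e^{-ak(k-1)/2}+Ck\sqrt\delta/a$. For $6a\le s\le1$, take $k=\lfloor s/a\rfloor-1$ to obtain
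$$\mathbb P(Y\ge s)\le e^{-s^2/(8a)}+C\sqrt\delta/a^2. \tag{16}$$

**Step 3: chaining.** Choose $N$ with $2^N\asymp T^\theta$, and fix a large $j_0$. For $j_0\le j\le N$, apply (16) with $s=2^{-j/2}$ to the $O(2^{jd})$ ordered pairs of neighbors in the dyadic grid of mesh $2^{-j}$. For these pairs $a\asymp4^{-j}$. The probability that some increment exceeds its threshold is at most
$$C\sum_{j\ge j_0}2^{jd}e^{-2^j/C}+C2^{N(d+4)}\sqrt\delta .$$
The second term is $O(T^{-\theta/2})$, and the first vanishes as $j_0\to\infty$.

Outside this event, the modulus of continuity of $u_T$ at scale $2^{-j_0}$ is at most
$$C2^{-j_0/2}+C2^{-N}\mathrm{Lip}(u_T).$$
The last term tends to zero in mean. Together with (13), this proves tightness in $C(\mathcal X)$. Since $\Delta(\nu_T)\to0$, Lemma 8 identifies the law of $Jz$ under every limit point. ∎

## APPENDIX F. PROOF OF COROLLARY 5

Let $\kappa(x,x')=e^{-|x-x'|^2/2\ell^2}$. By [24], $1\notin\mathcal H$, and the functions
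$$e^{-|x|^2/2\ell^2}\,\frac{x^\alpha}{\ell^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d,$$
form an orthonormal basis of $\mathcal H$. Split this basis at degree $n$. Then $\kappa$ is a kernel of rank at most $n^d$ plus a positive semidefinite remainder. For large $n$, the diagonal of the remainder is at most
$$\sum_{k\ge n}\frac{(d/\ell^2)^k}{k!}\le e^{-n}.$$
Hence $m(1/T)=O(\log^dT)$.

The function $z^\star(x)e^{x\cdot x/2\ell^2}=\sum_\alpha a_\alpha x^\alpha$ is entire of order at most two. Cauchy's estimates give $|a_\alpha|\le k^{-k/2+o(k)}$ for $|\alpha|=k$. Put
$$h_T=e^{-|x|^2/2\ell^2}\sum_{|\alpha|<n}a_\alpha x^\alpha,\qquad n=\lceil3\log T/\log\log T\rceil .$$
Then $\|h_T-z^\star\|_\infty\le T^{-3/2+o(1)}$ and
$$\|h_T\|^2=\sum_{|\alpha|<n}a_\alpha^2\,\alpha!\,\ell^{2|\alpha|}\le T^{o(1)}.$$
The other conditions in A3 are immediate, so Theorem 4 gives the convergence.

For the model order, suppose the newest-atom rule retains $2r$ atoms, where $r=n^d$ and $n$ is large. Their Gram determinant is a product of squared distances to the preceding spans, so it exceeds $(\epsilon/\eta)^{4r}$. The $r$ largest eigenvalues sum to at most $2r$. By the splitting above, the other $r$ sum to at most $2re^{-n}$. The arithmetic–geometric mean inequality bounds the determinant by $(4e^{-n})^r$. Thus $n\le\log4+4\log(\eta/\epsilon)$, and the model order is $O(\log^dT)$. ∎
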